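# Lower Bounds for Accelerating ISTA in "Strongly + Semi" Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Yuan and Zeng proved that ISTA and FISTA keep their $O(1/k)$ and $O(1/k^2)$ rates for the sum of a $\rho_1$-strongly convex function with $\sigma$-Lipschitz gradient and a $\rho_2$-semiconvex function, provided that $\rho_1\ge\rho_2$. We show that convexity of the sum cannot replace this condition for any deterministic acceleration built on a fixed ISTA step. Let $\rho_1<\rho_2\le\sigma$ and fix a step size $\alpha<1/\rho_2$. There is an exponent $p<2$ such that every deterministic method making $k$ exact ISTA steps, from points of its choice, has worst-case error $\Omega(k^{-p})$ on problems with a convex sum, in dimension proportional to $k$. This holds even if all function values on the explored subspace are free. For $\alpha=1/\sigma$, the exponent tends to $1$ as $\rho_2\to\sigma$, which matches plain ISTA in the limit. In contrast, for $\alpha\le1/\sigma$ the $O(1/k^2)$ rate is attainable once the gradient may be used outside the ISTA step.

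**Keywords:** ISTA, FISTA, semiconvex, oracle complexity, lower bound, Bregman proximal map.

## 1 Introduction

Many estimation problems take the form

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x),\tag{1.1}$$

with a smooth loss $f$ and a regularizer $g$. We write $S$ for the solution set and suppose $S\ne\emptyset$. In the "strongly + semi" convex setting, $f$ is strongly convex with constant $\rho_1\ge0$, its gradient is $\sigma$-Lipschitz, and $g+\frac{\rho_2}2\|\cdot\|^2$ is convex. This setting accommodates nonconvex penalties such as SCAD [6]; see [1, 8]. For $0<\alpha<1/\rho_2$, the *ISTA map*

$$Ty:=\arg\min_x\Big\{g(x)+\frac1{2\alpha}\|x-(y-\alpha\nabla f(y))\|^2\Big\}\tag{1.2}$$

is single-valued. ISTA iterates $T$, while FISTA [2] starts from $y_1=x_0$, $t_1=1$ and computes

$$x_k=Ty_k,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}).\tag{1.3}$$

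Guo, Yuan and Zeng [8] established the rates $O(1/k)$ and $O(1/k^2)$ for these schemes when $\rho_1\ge\rho_2$. This condition makes $F$ convex. However, $F$ can also be convex when $\rho_1<\rho_2$, because $f$ need not be flattest where $g$ is most concave. One may therefore ask whether convexity of $F$ is enough for the $O(1/k^2)$ rate, at least after (1.3) has been suitably modified. Candidates include other momentum rules, restarts [14], monotone safeguards [3, 9], Anderson extrapolation of $T$, and line searches.

The purpose of this paper is to rule out all such modifications at once, for a fixed step size. Put

$$L:=\frac1\alpha-\rho_1,\qquad K:=\frac{1-\alpha\rho_1}{1-\alpha\rho_2}.\tag{1.4}$$

If $\rho_1<\rho_2\le\sigma$, then $K>1$. We prove in Theorem 4.2 that every deterministic method based on $k$ evaluations of $T$ (Definition 2.2) has, on some problem with convex $F$ in dimension $O(k)$, an error of at least

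$$\gamma(K)\,\frac{L\|x_0-x^*\|^2}{k^{p(K)}},\qquad p(K):=\min\big\{2-10^{-6}\min\{K-1,1\}^2,\ \ 1+21K^{-1/4}\big\},\tag{1.5}$$

where $\gamma(K)>0$. We have not optimized the numerical constants. What matters is that $p(K)<2$ for every $K>1$, and that $p(K)\to1$ as $K\to\infty$. Thus, for $\rho_1<\sigma$ and $\alpha\le1/\sigma$, the condition of [8] is necessary and sufficient for the existence of such a method with a dimension-free $O(1/k^2)$ guarantee.

Two earlier lower bounds are closest to ours. Dragomir, Taylor, d'Aspremont and Bolte [5] proved an $\Omega(1/k)$ bound for Bregman gradient methods. The map $T$ is a Bregman proximal map (Lemma 2.1), but their bound needs kernels whose condition number is unbounded as $k$ grows. Our kernels have a fixed condition number, which may be arbitrarily close to $1$, and are not handed to the method. Vasin and Gasnikov [15] showed, for a class of gradient methods and with quadratic objectives, that any fixed relative gradient error excludes the $O(1/k^2)$ rate. Here $T$ is evaluated exactly. The vector $(y-Ty)/\alpha$ differs from a subgradient of $F$ at $Ty$ by $\nabla f(y)-\nabla f(Ty)$, so all these discrepancies must come from one function $f$. Moreover, quadratic $f$ cannot serve (Remark 5.1). Constructing a suitable $f$ is the main work of this paper. The use of a maximum of affine functions and of an adaptively chosen rotation goes back to Nemirovski and Yudin [11]; see [16] for proximal oracles.

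Section 2 fixes the model of computation. Section 3 constructs the hard examples, and Section 4 proves the lower bound. Section 5 compares it with upper bounds, and Section 6 concludes.

## 2 Preliminaries

We first describe the problems and the methods under consideration.

**Definition 2.1.** Let $\sigma>0$ and $0\le\rho_1,\rho_2\le\sigma$. The class $\mathcal P(\sigma,\rho_1,\rho_2)$ consists of the pairs $(f,g)$, in any finite dimension, such that

(i) $f$ is $\rho_1$-strongly convex and $\nabla f$ is $\sigma$-Lipschitz;

(ii) $g$ is proper, lower semicontinuous and $\rho_2$-semiconvex, that is, $g+\frac{\rho_2}2\|\cdot\|^2$ is convex;

(iii) $F=f+g$ is convex and $S\neq\emptyset$.

The restriction $\rho_2\le\sigma$ loses nothing, since $g=F-f$ is always $\sigma$-semiconvex.

**Definition 2.2.** Fix $\alpha>0$ with $\alpha\rho_2<1$. A *$T$-method with $k$ queries* is a deterministic procedure that is given $n,k,\sigma,\rho_1,\rho_2,\alpha$, a point $x_0$ and a number $R\ge\operatorname{dist}(x_0,S)$. In round $i=1,\dots,k$ it chooses any $y_i\in\mathbb R^n$. It receives $Ty_i$, together with the restrictions of $f$ and $g$ to the affine hull $E_i$ of $x_0,y_1,Ty_1,\dots,y_i,Ty_i$. Finally it outputs any point $\hat x\in\mathbb R^n$.

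The queries and the output need not lie in $E_i$, and computation is unlimited. Exact minimization over $E_i$ is therefore free.

The following reformulation of (1.2) is standard.

**Lemma 2.1.** Let $(f,g)\in\mathcal P(\sigma,\rho_1,\rho_2)$, $\alpha\rho_2<1$ and $H:=\frac1{2\alpha}\|\cdot\|^2-f$. Then $x=Ty$ if and only if

$$\nabla H(y)-\nabla H(x)\in\partial F(x).\tag{2.1}$$

*Proof.* Up to a constant, the objective in (1.2) is $F(x)+H(x)-\langle\nabla H(y),x\rangle$. It is strongly convex because $\alpha\rho_2<1$, and (2.1) is its optimality condition. □

We call $H$ the *kernel*. We also quote the result whose limits we study.

**Lemma 2.2.** [8, Theorem 6.1] If $\sigma>\rho_1\ge\rho_2$ and $0<\alpha\le1/\sigma$, then on $\mathcal P(\sigma,\rho_1,\rho_2)$ the scheme (1.3) satisfies

$$F(x_k)-F(x^*)\le\frac{2(1-\alpha\rho_2)}{\alpha(k+1)^2}\|x_0-x^*\|^2,\qquad x^*\in S.$$

## 3 Hard examples

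The variables of our examples are indexed by the nodes of a binary tree, and the objective has one affine piece per leaf. The coordinate of an internal node improves all pieces below it simultaneously, which brings a minimizer close to the origin. A Euclidean proximal step would expose such coordinates immediately. We design a kernel that hides each of them until all leaves below it have been found.

Fix $\varepsilon\in(0,1)$ and constants

$$b:=\sqrt{\frac{1+\varepsilon^2}2},\qquad B:=\frac2{1-b},\qquad \Lambda\ge\max\{1,4\varepsilon B^2\}.\tag{3.1}$$

Note that $B>6$. In Sections 3 and 4, the integer $d\ge4$ is sufficiently large in terms of $\varepsilon$ and $\Lambda$. Constants in $O(\cdot)$ depend only on $\varepsilon$ and $\Lambda$.

### 3.1 The objective

Take the complete binary tree of depth $d$. Number its $N=2^{d+1}-1$ nodes in post-order: left subtree, right subtree, root. Each subtree is then an interval of integers ending at its root. The leaves are $j_1<\dots<j_{2^d}$, and the letter $j$ always denotes a leaf.

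Write $w\preceq v$ if $w$ belongs to the subtree of $v$, and $w\prec v$ if in addition $w\ne v$. Let $h(v)$ be the height of $v$, and let $v^-,v^+$ be its left and right children. We say that $w$ is *left of* $v$ if $w<v$ and $w\not\prec v$. Equivalently, $w\preceq m^-$ and $v\preceq m^+$ for some node $m$.

Let $e_v$ be the coordinate vectors of $\mathbb R^N$. For a leaf put $s_j:=e_j$ and $a_j:=1$. For an internal node put

$$q_v:=\frac{s_{v^-}+s_{v^+}}{\sqrt2},\qquad s_v:=\frac{q_v+\varepsilon e_v}{\sqrt{1+\varepsilon^2}},\qquad \nu_v:=e_v-\varepsilon q_v,\qquad a_v:=\frac{\varepsilon\,b^{h(v)-1}}{\sqrt2}.$$

These vectors are supported on the subtree of $v$. We have $\|q_v\|=\|s_v\|=1$ and $a_v\le b^{h(v)}$. With $P_v$ the coordinate projection onto that subtree, define the linear maps

$$z_j(x):=\sum_{w\succeq j}a_wx_w,\qquad A_v(x):=b^{-h(v)}\sum_{w\succ v}a_wx_w,\qquad M_vx:=P_vx+A_v(x)s_v.$$

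For internal $v$, define also

$$\tau_v(x):=\langle q_v,M_vx\rangle,\qquad u_v(x):=\langle e_v,M_vx\rangle.$$

The functional $u_v$ involves only the coordinates $w\succeq v$, and $u_v(e_v)=u_v(\nu_v)=1$.

**Lemma 3.1.** The following assertions hold.

(i) If $j\preceq v$, then $z_j(s_v)=b^{h(v)}$ and $z_j(M_vx)=z_j(x)$.

(ii) If $v$ is internal, then $z_j(\nu_v)=0$ for every leaf $j$, and $M_w\nu_v=0$ unless $w\succeq v$.

(iii) $\|z_j\|\le B$ and $\|M_v\|\le B$. For the internal nodes $v_1\prec\dots\prec v_d$ of any leaf-to-root path,

$$\sum_i\tau_{v_i}(x)^2\le B^2\|x\|^2,\qquad\sum_iu_{v_i}(x)^2\le B^2\|x\|^2.$$

*Proof.* (i) The first identity is clear for leaves. If it holds for the children of $v$, then $z_j(q_v)=b^{h(v)-1}/\sqrt2$ and $a_v=\varepsilon z_j(q_v)$. Hence $z_j(s_v)=\sqrt{1+\varepsilon^2}\,z_j(q_v)=b^{h(v)}$. The second identity follows from the first.

(ii) If $j\preceq v$, then $z_j(\nu_v)=a_v-\varepsilon z_j(q_v)=0$. Otherwise $z_j$ involves no coordinate of the subtree of $v$. Likewise, $M_w$ involves no such coordinate if $w$ and $v$ are incomparable. If $w\prec v$, then $P_w\nu_v$, and hence $M_w\nu_v$, is a multiple of $s_w$. Applying $z_j$ with $j\preceq w$ and using (i) shows that this multiple is zero.

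(iii) We have $\|z_j\|\le\sum_{h\geq0}b^h\le B$ and $\|M_v\|\le1+\frac b{1-b}\le B$. Since $|A_{v_i}(x)|\le\sum_{l>i}b^{l-i}|x_{v_l}|$, Young's convolution inequality gives

$$\Big(\sum_iA_{v_i}(x)^2\Big)^{1/2}\le\frac b{1-b}\|x\|.$$

For $l>i$, the vector $q_{v_l}$ has equal norm on each of the $2^{l-i}$ subtrees of height $i$ below $v_l$. Thus $|\langle q_{v_i},q_{v_l}\rangle|\le2^{-|l-i|/2}$. The Gram matrix of the $q_{v_i}$ therefore has absolute row sums below $9$, so $\sum_i\langle q_{v_i},x\rangle^2\le9\|x\|^2$. The $e_{v_i}$ are orthonormal. Both estimates now follow from the triangle inequality and $3+\frac b{1-b}\le B$. □

For an internal node $m$, let $j(m)$ be the last leaf of the subtree of $m^-$, and put $r_m:=d^32^{h(m)}$. Define

$$c_j:=2B\sum_{m:\ j(m)<j}r_m,\qquad C:=c_{j_{2^d}}=2Bd^42^d.$$

Thus $c_j$ increases by $2Br_m$ between $j(m)$ and the next leaf. Our objective is the convex polyhedral function

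$$\Phi(x):=\max\Big\{0,\ 2C-\min_j\ell_j(x)\Big\},\qquad \ell_j(x):=z_j(x)+c_j.\tag{3.2}$$

A leaf attaining the minimum is called *active* at $x$. Let $V_0:=\{0\}$ and $V_i:=\operatorname{span}\{e_v:v\le j_i\}$. By Lemma 3.1(i), and by looking at the last leaf,

$$\Phi(2Cb^{-d}s_N)=0,\qquad \Phi\ge C\ \text{ on }V_i\ \text{ for }i<2^d.\tag{3.3}$$

### 3.2 The kernel

Each internal node $v$ will contribute a term coupling $\tau_v$ to $u_v$. Lemma 3.1(iii) controls these couplings only along one path, so we need two cutoffs.

For the first, fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Set

$$\omega_m(x):=\omega\Big(\frac{\|M_{m^+}x\|^2+z_{j(m)}(x)^2}{r_m^2}\Big),\qquad\Omega_v:=\prod_{m:\ v\preceq m^-}\omega_m.$$

For the second, set

$$\delta_v(x):=\min_{j\preceq v}\ell_j(x)-\min_{j\le v}\ell_j(x)=\Big(\min_{j\preceq v}\ell_j(x)-\min_{j\text{ left of }v}\ell_j(x)\Big)_+,$$

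with $\min\emptyset=+\infty$. The second expression shows that $\delta_w\ge\delta_v$ for $w\prec v$. Let $\eta_v$ be obtained from the first expression by replacing each minimum with $-\theta\log\sum_je^{-\ell_j/\theta}$, taken over the same leaves, where $\theta=r_v/(10d)$. There are at most $2^d$ leaves, so

$$|\eta_v-\delta_v|\le r_v/10,\qquad\|\nabla\eta_v\|\le2B,\qquad\|\nabla^2\eta_v\|=O(d/r_v).\tag{3.4}$$

Two scalar functions per node remain at our disposal.

**Definition 3.1.** A *profile* for an internal node $v$ is a pair of smooth functions $\chi_v:\mathbb R\to\mathbb R$ and $\beta_v:\mathbb R\to[0,1]$ such that

(i) $\chi_v(0)=0$, $0\le\chi_v'\le1$ and $|\chi_v|\le3B^22^{h(v)}$;

(ii) $\beta_v=1$ on $(-\infty,r_v]$, $\beta_v=0$ on $[\frac54r_v,\infty)$ and $|\beta_v'|\le8/r_v$.

Given a profile, define the smooth functions

$$U_v:=\frac{r_v}d\tanh\Big(\frac{d\,u_v}{r_v}\Big)\,\Omega_v,\qquad W_v:=\int_{\eta_v}^{\eta_v+U_v}\beta_v(s)\,ds,\qquad\xi_v:=\frac\varepsilon\Lambda\int_{\tau_v}^{\tau_v+\Lambda W_v}\chi_v(s)\,ds.\tag{3.5}$$

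**Lemma 3.2.** For any profiles and any internal nodes $v,w$, the following assertions hold.

(i) If $\eta_v(x)>r_v$, then no leaf below $v$ is active at $x$, and $\xi_w$ vanishes near $x$ whenever $w\prec v$.

(ii) If $\eta_v(x)\le\frac32r_v$, then $\xi_w$ vanishes near $x$ whenever $w$ is left of $v$.

(iii) For each $x$, the nodes $v$ with $x\in\operatorname{supp}\xi_v$ lie on one leaf-to-root path.

(iv) If $w\prec v$, then $\xi_w$ is invariant under translation along $\nu_v$.

*Proof.* Since $|U_v|\le r_v/4$, we have

$$\operatorname{supp}\xi_v\subseteq\{\eta_v\le\tfrac32r_v\}\cap\bigcap_{m:\ v\preceq m^-}\operatorname{supp}\omega_m.\tag{3.6}$$

(i) By (3.4), $\delta_v(x)>0.9r_v>0$, so no leaf below $v$ is active. For $w\prec v$ we get $\eta_w(x)>0.9r_v-0.1r_w\ge1.7r_w$, and (3.6) applies.

(ii) Choose $m$ with $w\preceq m^-$ and $v\preceq m^+$. Suppose that $x\in\operatorname{supp}\omega_m$. Then $\|M_{m^+}x\|\le r_m$ and $|z_{j(m)}(x)|\le r_m$. Lemma 3.1 gives $|z_j(x)|\le Br_m$ for all $j\preceq v$. Hence

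$$\delta_v(x)\ge\min_{j\preceq v}\ell_j(x)-\ell_{j(m)}(x)\ge(2B-B-1)r_m\ge2r_v.$$

This contradicts $\delta_v(x)\le1.6r_v$. So $x\notin\operatorname{supp}\omega_m$, and (3.6) applies to $w$.

(iii) By (3.6) and (ii), any two such nodes are comparable.

(iv) The function $\xi_w$ depends on $x$ only through $M_wx$, the values $z_j(x)$, and the vectors $M_{m^+}x$ with $w\preceq m^-$. Neither $w$ nor any such $m^+$ has $v$ in its subtree. The claim follows from Lemma 3.1(ii). □

### 3.3 The kernel is well conditioned

Put

$$\mu_-:=1-\frac{2\varepsilon B^2}\Lambda\ \ge\frac12,\qquad\mu_+:=1+5\varepsilon\Lambda B^2.\tag{3.7}$$

**Lemma 3.3.** For all sufficiently large $d$, any profiles and any set $J$ of internal nodes,

$$\mu_-I\preceq\nabla^2\Big(\frac12\|\cdot\|^2+\sum_{v\in J}\xi_v\Big)\preceq\mu_+I\qquad\text{on }\mathbb R^N.$$

*Proof.* We have $\|\nabla\omega_m\|=O(r_m^{-1})$ and $\|\nabla^2\omega_m\|=O(r_m^{-2})$. The numbers $r_m$ double along a path, so $\|\nabla\Omega_v\|=O(r_v^{-1})$ and $\|\nabla^2\Omega_v\|=O(r_v^{-2})$. Dropping the index $v$, we obtain

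$$\nabla U=\tanh'(du/r)\,\Omega\,\nabla u+O(1/d),\qquad\|\nabla^2U\|=O(d/r).$$

Next,

$$\nabla W=\beta(\eta+U)\nabla U+\big(\beta(\eta+U)-\beta(\eta)\big)\nabla\eta,$$

and the last coefficient is at most $8/d$ in absolute value. Differentiating once more and using (3.4), we find

$$\nabla W=\kappa\nabla u+O(1/d)\quad\text{with }\kappa=\kappa(x)\in[0,1],\qquad\|\nabla^2W\|=O(d/r).\tag{3.8}$$

For a unit vector $\zeta$,

$$\nabla^2\xi[\zeta,\zeta]=\frac\varepsilon\Lambda\Big(\chi'(\tau+\Lambda W)\big(\tau(\zeta)+\Lambda\langle\nabla W,\zeta\rangle\big)^2-\chi'(\tau)\,\tau(\zeta)^2\Big)+\varepsilon\chi(\tau+\Lambda W)\nabla^2W[\zeta,\zeta].$$

The last term is $O(d^{-2})$, because $|\chi|=O(r/d^3)$. By Lemma 3.2(iii), at most $d$ nodes contribute at any point, and they lie on one path. Lemma 3.1(iii) and (3.8) now give

$$-\frac{\varepsilon B^2}\Lambda-O(d^{-1})\le\sum_{v\in J}\nabla^2\xi_v[\zeta,\zeta]\le\frac\varepsilon\Lambda\big(B+\Lambda B+O(d^{-1/2})\big)^2+O(d^{-1}).$$

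Since $(1+\Lambda)^2\le4\Lambda^2$, the assertion follows for large $d$. □

## 4 Lower bound for $T$-methods: the case where $\rho_1<\rho_2$

In this section we choose the profiles in response to the queries. We then show that all answers are exact ISTA steps for a single problem.

### 4.1 Answering the queries

Let $k<2^d$, and suppose that points $y^i\in V_{i-1}$ arrive in rounds $i=1,\dots,k$. In round $i$, we first assign a profile to every internal node $v<j_i$ that has none yet, by the rule (4.3) below. We then put

$$\psi_i:=\frac12\|\cdot\|^2+\sum_{\text{internal }v<j_i}\xi_v,\qquad x^i:=\arg\min_{x\in V_i}\big\{\Phi(x)+\psi_i(x)-\langle\nabla\psi_i(y^i),x\rangle\big\}.$$

The minimizer exists and is unique by Lemma 3.3. Since $\Phi(x^i)>0$, there is a convex combination $\pi^i$ of the vectors $\nabla z_j$, over leaves $j$ active at $x^i$, such that

$$-\pi^i\in\partial\Phi(x^i),\qquad\nabla\psi_i(x^i)-\nabla\psi_i(y^i)-\pi^i\perp V_i.\tag{4.1}$$

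Taking the inner product with $x^i-y^i$ and using $\mu_-\ge\frac12$ and $\|\pi^i\|\le B$ gives

$$\|x^i-y^i\|\le2B.\tag{4.2}$$

The profile of $v$ is chosen so that, for every round $l\le k$ with $j_l\prec v$,

$$\chi_v(\tau_v(x^l))-\chi_v(\tau_v(y^l))=\tau_v(x^l)-\tau_v(y^l),\qquad\beta_v(\eta_v(x^l))=\beta_v(\eta_v(y^l)).\tag{4.3}$$

There are at most $2^{h(v)}$ such rounds, and all of them are over when the profile is first needed.

Such a profile exists. By (4.2), the closed intervals with endpoints $\tau_v(y^l),\tau_v(x^l)$ have total length at most $2B^22^{h(v)}$. Take for $\chi_v'$ a smooth $[0,1]$-valued function that equals $1$ on them and has integral at most $3B^22^{h(v)}$.

Similarly, the closed intervals with endpoints $\eta_v(y^l),\eta_v(x^l)$ have total length at most $4B^22^{h(v)}\le r_v/16$. Their complement in $(r_v,\frac54r_v)$ is open and has measure at least $3r_v/16$. Take for $-\beta_v'$ a smooth function supported there, with values in $[0,8/r_v]$ and integral $1$.

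After round $k$, assign all remaining profiles by the same rule, and put

$$\psi:=\frac12\|\cdot\|^2+\sum_{\text{internal }v}\xi_v.$$

The next lemma shows that the restricted steps $y^i\mapsto x^i$ are unrestricted steps for this final kernel.

**Lemma 4.1.** For every $i\le k$, we have $\psi=\psi_i$ on $V_i$, and

$$\nabla\psi(y^i)-\nabla\psi(x^i)\in\partial\Phi(x^i).$$

*Proof.* Write $x,y,\pi$ for $x^i,y^i,\pi^i$. Call a node $v$ *known* if $v\le j_i$ and *unknown* otherwise. An unknown node is *open* if $v\succ j_i$ and *fresh* otherwise. Ancestors of unknown nodes are unknown, and ancestors of open nodes are open. The subtree of a fresh node is fresh, and every known node is left of every fresh node.

We begin with four observations.

(a) *$\pi_v=0$ for fresh $v$.* Since $y\in V_{i-1}$, we have $z_{j_i}(y)=0$, and (4.2) gives $|z_{j_i}(x)|=|x_{j_i}|\le2B$. For $j>j_i$, it follows that $\ell_j(x)=c_j>c_{j_i}+2B\ge\ell_{j_i}(x)$. Thus no fresh leaf is active.

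(b) *If $m^-$ is unknown, then $\omega_m=1$ near $x$ and near $y$.* Indeed, $M_{m^+}$ vanishes on $V_i$. Also $j(m)\ge j_i$, so $|z_{j(m)}|\le2B<r_m/2$ at both points.

(c) *If $v$ is unknown and the internal node $w$ is left of $v$, then $\partial\xi_w/\partial x_v=0$ at $x$ and at $y$.* The functions $\tau_w,u_w,\eta_w$ do not involve the coordinate $v$. A factor $\omega_m$ of $\Omega_w$ can involve it only if $v\preceq m^-$ or $v\preceq m^+$. In the first case (b) applies. In the second, $M_{m^+}=P_{m^+}$ on $V_i$, and the partial derivative of $\|M_{m^+}\cdot\|^2$ is twice the coordinate $v$, which is zero.

(d) *If $v$ is internal and unknown, then $\xi_v=0$ on $V_i$, and at $x$ and $y$ we have*

$$\nabla\xi_v=\varepsilon\,\chi_v(\tau_v)\,\beta_v(\eta_v)\,\nabla u_v.\tag{4.4}$$

Indeed, $u_v=U_v=W_v=0$ on $V_i$, and $\Omega_v=1$ at both points by (b). Differentiating (3.5) gives (4.4). This gradient is supported on $v$ and its ancestors. It is zero when $v$ is fresh, since then $\tau_v=0$ on $V_i$ and $\chi_v(0)=0$.

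Observation (d) proves that $\psi=\psi_i$ on $V_i$. It remains to show that

$$\Delta:=\nabla\psi(x)-\nabla\psi(y)-\pi$$

vanishes. Its known coordinates vanish by (4.1) and (d). Its fresh coordinates vanish by (a), (c) and (d).

We treat the open nodes in increasing order. Let $v$ be open, and suppose that $\Delta_w=0$ for all $w\prec v$. Then $\Delta_v=\langle\Delta,\nu_v\rangle$. By (d), the terms $\xi_w$ with $w>v$ contribute nothing on the subtree of $v$. Let $\beta$ be the common value of $\beta_v(\eta_v)$ at $x$ and $y$, and put

$$t:=\tau_v(x)-\tau_v(y)=\langle q_v,x-y\rangle.$$

By (4.3) and (4.4), $\nabla\xi_v(x)-\nabla\xi_v(y)=\varepsilon\beta t\,\nabla u_v$.

Suppose that $\beta>0$. Then $\eta_v<\frac54r_v$ at both points, so the terms left of $v$ vanish near them by Lemma 3.2(ii). The terms below $v$ are invariant along $\nu_v$ by Lemma 3.2(iv), and $\langle\pi,\nu_v\rangle=0$ by Lemma 3.1(ii). Therefore

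$$\Delta_v=\langle x-y,\nu_v\rangle+\varepsilon\beta t=\varepsilon(\beta-1)t.\tag{4.5}$$

Suppose that $\beta<1$. Then $\eta_v>r_v$ at both points. By Lemma 3.2(i), the terms below $v$ vanish near them and $\pi_v=0$. Computing the coordinate $v$ directly, with (c) and $x_v=y_v=0$, gives

$$\Delta_v=\varepsilon\beta t.\tag{4.6}$$

If $\beta=1$, then (4.5) gives $\Delta_v=0$. If $\beta=0$, then (4.6) does. If $0<\beta<1$, both identities hold, which forces $t=0$ and again $\Delta_v=0$. □

### 4.2 The lower bound

We now transfer the construction to model (1.1).

**Theorem 4.1.** Suppose $0\le\rho_1<\rho_2\le\sigma$ and $0<\alpha<1/\rho_2$. Let $\varepsilon\in(0,1)$ and $\Lambda$ satisfy (3.1) and $\mu_+/\mu_-\le K$. There are $\gamma,\Gamma>0$, depending only on $\varepsilon$ and $\Lambda$, with the following property. For all $k\ge1$, $n\ge\Gamma k$, $x_0\in\mathbb R^n$ and $R>0$, and every $T$-method with $k$ queries, there are $(f,g)\in\mathcal P(\sigma,\rho_1,\rho_2)$ on $\mathbb R^n$ and $x^*\in S$ such that $\|x_0-x^*\|=R$ and

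$$F(\hat x)-F(x^*)\ge\gamma\,\frac{LR^2}{k^{2-\varepsilon^2}}.$$

Moreover, $f$ is $C^\infty$ and $F$ is polyhedral.

*Proof.* Let $d_0\geq4$ be a threshold beyond which the preceding estimates hold, and put $d:=\max\{d_0,\lceil\log_2(k+1)\rceil\}$. Then $k<2^d\le2^{d_0}k$. With $\Gamma:=2^{d_0+2}$ we have $n\ge N+k+1$.

Replacing $f$ and $g$ by $s^2f((\cdot-x_0)/s)$ and $s^2g((\cdot-x_0)/s)$ preserves the class and conjugates $T$ by the same change of variables. We may therefore assume that $x_0=0$ and $R=2Cb^{-d}$.

For a matrix $Q\in\mathbb R^{n\times N}$ with orthonormal columns, and $\lambda:=L/\mu_+$, define

$$\Psi(x):=\frac12\|x\|^2+\sum_v\xi_v(Q^\top x),\qquad f:=\frac1{2\alpha}\|\cdot\|^2-\lambda\Psi,\qquad g:=\lambda\,\Phi(Q^\top\cdot)-f.$$

By Lemma 3.3 and $\mu_-\le1\le\mu_+$, the eigenvalues of $\nabla^2f$ lie between

$$\frac1\alpha-L=\rho_1\qquad\text{and}\qquad\frac1\alpha-\frac LK=\rho_2\le\sigma.$$

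The sum $F=\lambda\Phi(Q^\top\cdot)$ is convex, so $g=F-f$ is $\rho_2$-semiconvex. By (3.3), the point $x^*:=RQs_N$ is a minimizer with $F(x^*)=0$. Thus $(f,g)$ belongs to the class for every choice of $Q$ and of the profiles. Its kernel is $H=\lambda\Psi$.

We choose $Q$ while the method runs. On receiving the query $y_i$, choose the columns $Qe_v$ with $j_{i-1}<v\le j_i$, where $j_0:=0$. Take them orthonormal, and orthogonal to the earlier columns and to $y_1,\dots,y_i$. At the end, choose the remaining columns orthogonal to the earlier ones, to all queries and to $\hat x$. The dimension allows this.

Then $y^i:=Q^\top y_i$ lies in $V_{i-1}$ and is determined when the query arrives. Compute $x^i$ as in Section 4.1, and answer

$$\bar x_i:=y_i+Q(x^i-y^i).$$

This uses only columns already chosen. Since $Q^\top\bar x_i=x^i$, Lemma 4.1 gives

$$\nabla H(y_i)-\nabla H(\bar x_i)=\lambda Q\big(\nabla\psi(y^i)-\nabla\psi(x^i)\big)\in\partial F(\bar x_i).$$

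By Lemma 2.1, $\bar x_i=Ty_i$ for the final problem.

All later columns are orthogonal to $E_i$, so $Q^\top E_i\subseteq V_i$, where $\psi=\psi_i$. The restrictions of the final $f$ and $g$ to $E_i$ are therefore determined in round $i$, and we supply them. As the method is deterministic, it reproduces this run on the final problem.

Finally, $Q^\top\hat x\in V_k$, so (3.3) yields

$$\frac{F(\hat x)-F(x^*)}{R^2}\ge\frac{\lambda C}{4C^2b^{-2d}}=\frac L{8B\mu_+}\cdot\frac{(1+\varepsilon^2)^d}{d^4\,4^d}.$$

Since $1+\varepsilon^2>2^{\varepsilon^2}$, the last factor is at least a positive constant times $2^{-d(2-\varepsilon^2)}$. The assertion follows from $2^d\le2^{d_0}k$. □

Two choices of $\varepsilon$ and $\Lambda$ give the main result.

**Theorem 4.2.** Suppose $0\le\rho_1<\rho_2\le\sigma$ and $0<\alpha<1/\rho_2$. Then the conclusion of Theorem 4.1 holds with the exponent $p(K)$ of (1.5) in place of $2-\varepsilon^2$, and with $\gamma,\Gamma$ depending only on $K$.

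*Proof.* For any $K>1$, take $\varepsilon=10^{-3}\min\{K-1,1\}$ and $\Lambda=1$. Then $B<8$, condition (3.1) holds, and

$$\frac{\mu_+}{\mu_-}=1+\frac{7\varepsilon B^2}{\mu_-}\le1+896\varepsilon\le K.$$

This gives the first exponent in (1.5).

The second exponent matters only if $s:=21K^{-1/4}<1$. In that case take $\varepsilon^2=1-s$ and $\Lambda=4B^2$. Then $1-b\ge(1-b^2)/2=s/4$, so $B\le8/s$ and

$$\frac{\mu_+}{\mu_-}\le42B^4\le\frac{42\cdot8^4}{21^4}\,K\le K.$$

Here $2-\varepsilon^2=1+s$, as required. □

**Remark 4.1.** The map $T$ is also the step of the DC algorithm for the decomposition $F=(F+H)-H$. The proof thus shows that neither this step nor a Bregman proximal step with an undisclosed kernel admits a deterministic black-box acceleration with a dimension-free $O(1/k^2)$ rate. This is so even when $F$ is convex and the condition number of $H$ is bounded by any fixed number greater than $1$.

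## 5 Convergence rates when only the sum is convex

To locate the lower bound, we record two upper bounds. Their arguments are not new. The first is the Bregman proximal estimate of Chen and Teboulle [4], and the second follows the accelerated proximal schemes of [7, 10, 13].

With $t_k$ as in (1.3) and $w_0=x_0$, consider

$$\begin{cases}y_k=(1-t_k^{-1})x_{k-1}+t_k^{-1}w_{k-1},\qquad x_k=Ty_k,\\[2pt] \zeta_k=\frac1\alpha(y_k-x_k)+\nabla f(x_k)-\nabla f(y_k),\\[2pt] w_k=w_{k-1}-\frac{t_k}L\zeta_k.\end{cases}\tag{5.1}$$

This is not a $T$-method, because it uses $\nabla f$ separately.

**Theorem 5.1.** Let $(f,g)\in\mathcal P(\sigma,\rho_1,\rho_2)$ with $\rho_1<\sigma$, and let $x^*\in S$. Suppose $0<\alpha\le1/\sigma$ and $\alpha\rho_2<1$. Then

(i) ISTA satisfies $F(x_k)-F(x^*)\le\frac L{2k}\|x_0-x^*\|^2$;

(ii) the scheme (5.1) satisfies $F(x_k)-F(x^*)\le\frac{2L}{(k+1)^2}\|x_0-x^*\|^2$.

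*Proof.* Both $H$ and $\frac L2\|\cdot\|^2-H$ are convex. Hence

$$0\le D(x,y):=H(x)-H(y)-\langle\nabla H(y),x-y\rangle\le\frac L2\|x-y\|^2,$$

and $\nabla H$ is $\frac1L$-cocoercive [12, Theorem 2.1.5].

(i) By (2.1), for every $x$,

$$F(x_i)-F(x)\le\langle\nabla H(x_{i-1})-\nabla H(x_i),x_i-x\rangle\le D(x,x_{i-1})-D(x,x_i).$$

The choice $x=x_{i-1}$ shows that $F(x_i)$ is nonincreasing. Summing over $i\le k$ with $x=x^*$ proves (i).

(ii) We have $\zeta_i=\nabla H(y_i)-\nabla H(x_i)\in\partial F(x_i)$ and $\langle\zeta_i,y_i-x_i\rangle\ge\|\zeta_i\|^2/L$. Put $G_0:=0$ and $G_i:=t_i^2(F(x_i)-F(x^*))$. With $t_0:=0$, the identity $t_i^2-t_i=t_{i-1}^2$ and convexity give

$$\begin{aligned}G_i-G_{i-1}&\le t_i^2\langle\zeta_i,x_i-y_i\rangle+t_i\langle\zeta_i,w_{i-1}-x^*\rangle\\&\le\frac L2\|w_{i-1}-x^*\|^2-\frac L2\|w_i-x^*\|^2.\end{aligned}$$

Summing and using $t_k\ge(k+1)/2$ proves (ii). □

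Lemma 2.2 and Theorems 4.2 and 5.1 combine into the following statement. A *rate* $O(k^{-p})$ here means an error bound $cR^2k^{-p}$ over the whole class, with $c$ independent of $k$, $R$ and the dimension.

**Theorem 5.2.** Suppose $0\le\rho_1<\sigma$, $0\le\rho_2\le\sigma$, $0<\alpha\le1/\sigma$ and $\alpha\rho_2<1$.

(i) A $T$-method with rate $O(1/k^2)$ on $\mathcal P(\sigma,\rho_1,\rho_2)$ exists if and only if $\rho_1\ge\rho_2$. With separate access to $\nabla f$, this rate is always attainable.

(ii) ISTA always has rate $O(1/k)$. If $\alpha=1/\sigma$ and $p>1$, then no $T$-method has rate $O(k^{-p})$ once $\rho_2<\sigma$ is sufficiently close to $\sigma$.

*Proof.* Assertion (i) follows from Lemma 2.2, from Theorem 4.2 with $p(K)<2$, and from Theorem 5.1(ii). For (ii), use Theorem 5.1(i), and note that $K=(\sigma-\rho_1)/(\sigma-\rho_2)\to\infty$ as $\rho_2\to\sigma$, so that $p(K)\to1$. □

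**Remark 5.1.** If $f$ is quadratic and $\alpha<1/\sigma$, then $T$ is the ordinary proximal map of $F$ for the inner product defined by $\nabla^2H$. FISTA is then Güler's method [7] in that inner product, and has rate $O(1/k^2)$ whenever $F$ is convex. The hard examples must therefore have a varying Hessian. The same observation covers the case $\rho_1=\sigma$, in which $f$ is necessarily quadratic.

## 6 Conclusions

For $\rho_1<\sigma$ and a fixed admissible step size $\alpha\le1/\sigma$, the condition $\rho_1\ge\rho_2$ of [8] is the exact boundary for accelerating the ISTA map to a dimension-free $O(1/k^2)$ rate by a deterministic method. Any violation lowers the attainable exponent, although the objective stays convex and every step is exact. For $\alpha=1/\sigma$, the attainable exponent falls to that of plain ISTA as $\rho_2\to\sigma$. Separate use of the gradient restores the full rate.

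We have not determined the optimal exponent for a fixed $K>1$. Our argument does not cover randomized methods or methods that vary the step size, such as backtracking. The regularizers we construct are also not separable, and it would be interesting to know whether the same loss occurs for a prescribed penalty such as SCAD.

## References

[1] Bayram, İ.: On the convergence of the iterative shrinkage/thresholding algorithm with a weakly convex penalty. IEEE Trans. Signal Process. **64**, 1597–1608 (2016)

[2] Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)

[3] Beck, A., Teboulle, M.: Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. IEEE Trans. Image Process. **18**, 2419–2434 (2009)

[4] Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538–543 (1993)

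[5] Dragomir, R.-A., Taylor, A.B., d'Aspremont, A., Bolte, J.: Optimal complexity and certification of Bregman first-order methods. Math. Program. **194**, 41–83 (2022)

[6] Fan, J., Li, R.: Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. **96**, 1348–1360 (2001)

[7] Güler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. **2**, 649–664 (1992)

[8] Guo, K., Yuan, X., Zeng, S.: Convergence analysis of ISTA and FISTA for "strongly + semi" convex programming. Preprint (2016)

[9] Li, H., Lin, Z.: Accelerated proximal gradient methods for nonconvex programming. In: Advances in Neural Information Processing Systems 28 (2015)

[10] Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092–1125 (2013)

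[11] Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[12] Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)

[13] Nesterov, Y.: Gradient methods for minimizing composite functions. Math. Program. **140**, 125–161 (2013)

[14] O'Donoghue, B., Candès, E.: Adaptive restart for accelerated gradient schemes. Found. Comput. Math. **15**, 715–732 (2015)

[15] Vasin, A., Gasnikov, A.: Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643 (2026)

[16] Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
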